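\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand\ee{\mathrm e}
\newcommand\Ve{V_{\rm eff}}
\newcommand\La{\Lambda}
\newcommand\av[1]{\langle #1\rangle}
\newcommand\Av[1]{\Big\langle #1\Big\rangle}
\newcommand\mat[4]{\begin{pmatrix}#1&#2\\#3&#4\end{pmatrix}}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\Var{Var}
\DeclareMathOperator\Cov{Cov}

\begin{document}

\begin{center}
{\large\bf The birth of a cut, uniformly in the shape, the population\\ and the distance of the new well}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the orthogonal polynomials of a hermitian matrix model whose eigenvalues begin to fill a well outside a single old cut $[-2,2]$. The potential is analytic near the old cut. In the well, the weight is any positive measure obeying a bound on its mass. The well lies at a distance of order $\delta$ from the edge, and $\delta$ may tend to $0$. If the density at that edge is of order $\delta^q\sqrt{2-x}$, the large parameter is $M=N\delta^{q+3/2}$. For large $M$, and for degrees $n$ with $|n-N|$ up to a small multiple of $N\delta^{q+1}$, we express the recurrence coefficients through one Fredholm determinant and two self-consistent endpoints, with error $O(\delta/M)$. The kernel inside the well is obtained with error $O(1/M)$ in trace norm. As a consequence, Eynard's formulas for the recurrence coefficients hold for his minimal polynomial potentials, with a well of order $2\nu$, down to distances $\delta\gg N^{-2/(4\nu+3)}$. Narrow wells all give the same soliton profile, whereas flat wells give a transition without logarithms.
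\end{abstract}

\section{Introduction}

The eigenvalue statistics of a large random matrix depend little on the potential, and each type of singularity of the equilibrium measure has its own limit laws. At the birth of a cut, the effective potential reaches its minimum at a point $e$ outside the support. Eigenvalues gather near $e$ once the size $n$ of the matrix exceeds the parameter $N$ of the weight $\ee^{-NV}$.

Eynard \cite{Ey} described this transition by a heuristic mean field computation, related to that of \cite{BDE}. For a well of order $2\nu$ and $n-N=O(\ln N)$, he found a finite matrix model with potential $y^{2\nu}/2\nu$, and formulas for the recurrence coefficients, the polynomials and the kernel, with error $N^{-1/2\nu}$. Rigorous versions are due to Claeys \cite{Cl} for $\nu=1$, and to Mo \cite{Mo} and Bertola and Lee \cite{BL} for all $\nu$; the last authors also refined the error term. Bertola, Lee and Mo \cite{BLM} reached populations $O(N^{1-t})$, $t>0$, for a specially constructed perturbation of the potential. For $\beta$-ensembles see \cite{FGSW}, and for planar analogues see \cite{AJ}.

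In these works on the line, the well has a prescribed local shape, a population $o(N)$, and a fixed distance from the old cut. The opposite extreme, a well merged with the edge at distance $N^{-2/7}$, is governed by the second member of the Painlev\'e I hierarchy \cite{CV}.

Our goal is one asymptotic formula free of these three restrictions. We keep a single old cut, an analytic potential near it, and a well confined to a region of size $O(\delta)$ at distance at least $\delta$. Under the assumptions of section \ref{sec4}, Theorem \ref{main} gives
\[
\gamma_n^2=\Big(\frac{b-a}4\Big)^2\,\frac{\tau_{n+1}\tau_{n-1}}{\tau_n^2}+O\Big(\frac\delta M\Big),
\]
together with formulas for $\beta_n$, the norms, the polynomials and the kernel. Here $\tau_m$ is a Fredholm determinant with a Cauchy kernel, and $a,b$ solve two explicit equations. The error is uniform in the measure placed in the well, in the population up to a small multiple of $M$, and in $\delta$. At fixed $\delta$ it is $O(1/N)$ through a macroscopic range of $n$.

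Such determinants are familiar as tau functions of soliton gases \cite{GGJMM,Ry}. Soliton trains like those of section \ref{sec6} were obtained for the KdV equation in \cite{CG}, and stated for the Painlev\'e I hierarchy in \cite{Cl2}. Our proof uses the steepest descent method of \cite{DKMVZ}, and lets the new eigenvalues act back on the old cut, as in \cite{BLM}. However, we build no local parametrix in the well. We solve the problem there exactly, and control the solution by a variance bound that holds for every measure.

\medskip
{\bf Outline of the article:}\\
- Section 2 fixes the notation, and section 3 collects one-cut identities.\\
- Section 4 gives the assumptions and the variations near the critical point.\\
- Section 5 states and proves the main theorem.\\
- Section 6 evaluates the determinant in three regimes.\\
- Section 7 concludes, and the appendix proves the variance bound.

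\section{Setting}

Let $\pi_n$ be the monic orthogonal polynomials of a positive measure $\mu$ on $\mathbb R$. Put
\[
h_n=\int\pi_n^2\,d\mu,\qquad \psi_n=\frac{\pi_n}{\sqrt{h_n}},\qquad K_n(x,y)=\sum_{j<n}\psi_j(x)\psi_j(y).
\]
Thus $h_n$ is the ratio of the partition functions with $n+1$ and $n$ eigenvalues, and
$x\pi_n=\pi_{n+1}+\beta_n\pi_n+\gamma_n^2\pi_{n-1}$ with $\gamma_n^2=h_n/h_{n-1}$.

Write $\mathcal C[\sigma](x)=\frac1{2\pi i}\int\frac{d\sigma(y)}{y-x}$. The matrix of Fokas, Its and Kitaev \cite{FIK} is
\[
Y=\mat{\pi_n}{\mathcal C[\pi_n\mu]}{-2\pi i\,\pi_{n-1}/h_{n-1}}{-2\pi i\,\mathcal C[\pi_{n-1}\mu]/h_{n-1}} .
\]
A single index on a $2\times2$ matrix denotes a column, $[\cdot,\cdot]$ is the determinant of two vectors, and $\sigma_1,\sigma_3$ are Pauli matrices. The Christoffel--Darboux formula reads
\begin{equation}\label{CD}
K_n(x,y)=-\frac{[Y_1(x),Y_1(y)]}{2\pi i\,(x-y)} .
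\end{equation}
With $w=1/x$ and $x\to i\infty$, the recurrence gives
\begin{equation}\label{ratios}
\frac{Y_{21}}{Y_{11}}=-\frac{2\pi i}{h_{n-1}}w+O(w^2),\qquad
\frac{Y_{12}}{Y_{22}}=\frac{ih_n}{2\pi}\big(w+\beta_nw^2+o(w^2)\big).
\end{equation}

\section{Classical one-cut quantities}

Let $V$ be real analytic near $[a,b]$, and $\gamma=(b-a)/4$. Outside $[a,b]$ define
\[
r=\sqrt{(x-a)(x-b)}\sim x,\qquad s=\frac r{x-a},\qquad \La=\frac{1+s}{1-s}.
\]
Then $\operatorname{Re}s>0$, $s(\infty)=1$, $x=\frac{a+b}2+\gamma(\La+\La^{-1})$ and $r=\gamma(\La-\La^{-1})$. Also
\begin{equation}\label{sid}
s(x)^2-s(y)^2=\frac{(b-a)(x-y)}{(x-a)(y-a)},\qquad s'=\frac{(1-s^2)^2}{2(b-a)s}.
\end{equation}
Introduce
\[
S(x)=\frac{Nr(x)}{2\pi}\int_a^b\frac{V(y)\,dy}{(x-y)\sqrt{(y-a)(b-y)}},\qquad F=\La^n\ee^{S},\qquad \ee^{-W}=F^2\ee^{-NV}.
\]
On $(a,b)$ we have $S_++S_-=NV$. On the rest of the real line we take $W$ real. With contours surrounding $[a,b]$ and $x$, let
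\begin{gather*}
H_{ab}(x)=\frac1{2\pi i}\oint\frac{V'(y)\,dy}{(y-x)r(y)},\qquad v_0=\frac1{2\pi i}\oint\frac{V'}r\,dy,\\
T_b=\frac1{4\pi i}\oint\frac{V'}s\,dy,\qquad T_a=\frac1{4\pi i}\oint V's\,dy .
\end{gather*}

\subsection{Derivative with respect to $x$}

The function $r\,(W'-NH_{ab}r)$ extends to an entire function of linear growth. Expansion at infinity identifies it and gives
\begin{equation}\label{Wx}
W'=NH_{ab}\,r+\frac2{b-a}\Big(\frac{NT_b-n}s-(NT_a-n)s\Big).
\end{equation}

\subsection{Derivatives with respect to the endpoints}

Differentiation under the integrals gives, for $z\in\{a,b\}$,
\begin{gather}
\partial_zH_{ab}(x)=\frac{H_{ab}(x)-H_{ab}(z)}{2(x-z)},\qquad \partial_zv_0=\tfrac12H_{ab}(z),\qquad \partial_aT_b=\partial_bT_a=-\tfrac14v_0,\label{dH}\\
4\,\partial_bT_b=v_0+(b-a)H_{ab}(b),\qquad 4\,\partial_aT_a=v_0-(b-a)H_{ab}(a).\label{dT}
\end{gather}
Now differentiate $NV-2S=\frac{Nr(x)}{2\pi i}\oint\frac{V(y)\,dy}{(y-x)r(y)}$ in $b$, integrate by parts using $(1/s)'=-\frac{b-a}{2(y-b)r}$, and use $\partial_b\ln\La=-\frac1{(b-a)s}$. The endpoint $a$ is symmetric, and we get
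\begin{equation}\label{Wab}
\partial_bW=-\frac{2(NT_b-n)}{(b-a)s},\qquad \partial_aW=\frac{2(NT_a-n)s}{b-a}.
\end{equation}
By analytic continuation of $\partial_z(S+n\ln\La)$, this holds everywhere off $[a,b]$.

\section{The critical point}\label{sec4}

Fix $q\ge0$ and $L\ge4$. For $0<\delta\le1$ put
\[
M=N\delta^{q+3/2},\qquad p=n-N,\qquad \omega(x)=\delta+|x-2|,\qquad d(x)=\operatorname{dist}(x,[-2,2]),
\]
\[
Z=\{x\in\mathbb R:\ d(x)\ge\delta,\ |x-2|\le L\delta\},\qquad Z'=\{x\in Z:\ \operatorname{dist}(x,\mathbb R\setminus Z)\ge\delta\}.
\]
The wells lie in $Z$. When $\delta$ is fixed and $L$ is large, $Z$ may contain many wells on both sides of the cut. We assume the following.
\begin{itemize}
\item[(A1)] $V$ is real and continuous on $\mathbb R$, and holomorphic in $\mathcal U=\{x\in\mathbb C:d(x)<1/L\}$. There are a probability density $\rho_0=\frac1{2\pi}H(x)\sqrt{4-x^2}$ on $[-2,2]$ and a constant $\ell_0$ such that
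\[
\Ve(x)=V(x)-2\int\ln|x-y|\,\rho_0(y)\,dy-\ell_0
\]
vanishes on $[-2,2]$. The function $H$ is holomorphic in $\mathcal U$, with $|H|\le L\omega^q$ in $\mathcal U$ and $H\ge\omega^q/L$ on $[-2,2]$.
\item[(A2)] On $\mathbb R\setminus Z$ we have $d\mu=\ee^{-NV}dx$ and $\Ve\ge L^{-1}\ln(1+\omega^qd^{3/2})$.
\item[(A3)] On $Z$, $\mu$ is any positive measure. For a small number $\eta>0$,
\[
\int_Z\ee^{N(V-\Ve)}d\mu\le\delta\,\ee^{\eta^2M},\qquad |p|\le\eta^2M/\sqrt\delta,\qquad \eta^2M\ge1 .
\]
\end{itemize}
If $d\mu=\ee^{-NV}dx$ and $\Ve\ge0$ on $Z$, the integral in (A3) is at most $2L\delta$. For small $\eta$ and large $M$, (A2) provides all the moments we use.

The data $V,\mu,\delta$ may depend on $N$. The constants $c,C$, and those implied by $O$ and $\asymp$, never depend on $N,n,\delta,V,\mu,\eta$.

\subsection{Examples}\label{examples}

Every critical potential of \cite{Ey}, divided by its critical temperature, satisfies (A1) and (A2) with $q=0$, a fixed small $\delta$ and a large $L$.

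To bring the well close to the edge, take the potentials of lowest degree in \cite{Ey}. For $2<e\le3$, let $V'$ be the polynomial part of $H\sqrt{x^2-4}$, where
\begin{equation}\label{family}
H=\text{const}\cdot(x-e)^{2\nu-1}(x-\tilde e),\qquad \int_2^eH(x)\sqrt{x^2-4}\,dx=0 ,
\end{equation}
and the constant normalizes $\rho_0$. Put $\delta=(e-2)/3$ and $q=2\nu$. The ratio $(\tilde e-2)/(e-2)$ lies in $(0,1)$ and tends to $3/(4\nu+3)$ as $e\to2$. Hence $H\asymp\omega^{2\nu}$ on $[-2,2]$. Since $\Ve'=H\sqrt{x^2-4}$, we also have $\Ve\ge c\,\omega^{2\nu}d^{3/2}$ outside $[2+\delta,2+4\delta]$. So (A1) and (A2) hold with $L$ independent of $e$, and $M\to\infty$ exactly when $e-2\gg N^{-2/(4\nu+3)}$.

\subsection{Variations near the critical point}

We let the endpoints vary in the box
\[
\mathcal B_\eta=\{(a,b):\ |a+2|\le\eta\delta^{q+1},\ |b-2|\le\eta\delta\}.
\]
For small $\eta$ we have $s\asymp\sqrt\delta$ and $|1-s|\asymp1$ on $Z$, because $Z$ meets the left side only if $\delta\ge4/L$. Let $\La_0$ denote $\La$ for $(a,b)=(-2,2)$.

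\begin{lemma}\label{var}
Assume (A1) and fix $c_*>0$. For all small $\eta>0$ and $(a,b)\in\mathcal B_\eta$:
\begin{itemize}
\item[(i)] $|H_{ab}-H|\le C\eta\,\omega^q$ in $\mathcal U$.
\item[(ii)] $N|T_a-1|+N|T_b-1|\le C\eta M/\sqrt\delta$. Moreover $\pm N(T_b-1)\ge c\eta M/\sqrt\delta$ on the side $b=2\pm\eta\delta$, and $\pm N(T_a-1)\ge c\eta M/\sqrt\delta$ on the side $a=-2\mp\eta\delta^{q+1}$.
\item[(iii)] For real $x$ with $d(x)\ge c_*\omega(x)$,
\[
\big|W-N\Ve+2p\ln|\La_0|\big|\le C\eta\,(\eta M+|p|\sqrt\delta).
\]
\end{itemize}
\end{lemma}

\begin{proof}
At $(a,b)=(-2,2)$ we have $V'=Hr+2\int\rho_0(y)\,dy/(x-y)$. Hence $H_{ab}=H$, $v_0=0$ and $T_a=T_b=1$ there. Also $W=N\Ve-2p\ln|\La_0|$ there, by uniqueness for the exterior Dirichlet problem.

Give holomorphic functions on $\mathcal U$ the norm $\sup|f|/\omega^q$. By the maximum principle, the divided difference in \eqref{dH} has operator norm at most $C/\delta$ for $z=b$, and at most $C/\delta^q$ for $z=a$. Gronwall's lemma gives (i).

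It follows that $H_{ab}(a)\asymp1$, $H_{ab}(b)\asymp\delta^q$ and $v_0=O(\eta\delta^{q+1})$. So $\partial_bT_b\asymp\delta^q$ and $-\partial_aT_a\asymp1$, while the cross derivatives change $T_a,T_b$ by only $O(\eta^2\delta^{q+1})$. As $N\delta^{q+1}=M/\sqrt\delta$, this gives (ii).

For (iii), integrate \eqref{Wab}, using (ii) and $c\sqrt\delta\le s\le C$.
\end{proof}

We have $\ln|\La_0|\le C\ln(1+\sqrt\omega)$. Under (A3), part (iii) therefore gives
\begin{equation}\label{WV}
|W-N\Ve|\le C\eta^2M\delta^{-1/2}\ln(1+\sqrt\omega)\qquad\text{if } d\ge c_*\omega .
\end{equation}
On $Z$ the right side is at most $C\eta^2M$.

\section{Mean field asymptotics}

\subsection{The effective gas}

For $(a,b)\in\mathcal B_\eta$, define on $Z$ the Szeg\H o approximations and their kernel:
\[
\hat\psi_j=\frac{\La^j\ee^{S}}{\sqrt{2\pi\gamma(1-\La^{-2})}},\qquad
A_m(x,y)=\sum_{j=-\infty}^{m-1}\hat\psi_j(x)\hat\psi_j(y)=\frac{\hat\psi_m(x)\hat\psi_m(y)}{\La(x)\La(y)-1}.
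\]
Let $\tau_m=\det(1+A_m)$ on $L^2(Z,\mu)$. With $\La_i=\La(x_i)$, the Cauchy determinant gives
\begin{equation}\label{tau}
\tau_m=\sum_{k\ge0}\frac1{k!}\int_{Z^k}\prod_{i<j}\Big(\frac{\La_i-\La_j}{\La_i\La_j-1}\Big)^2\prod_{i=1}^k\frac{\gamma\,|\La_i|^{2m}\ee^{2S(x_i)}}{2\pi\,r(x_i)^2}\,d\mu(x_i).
\end{equation}
This makes sense for real $m$. It is the partition function of a gas with a random number $k$ of particles. We write $\av{\cdot}_m$ for its expectation, and $\av\cdot=\av\cdot_n$.

The gas pushes the old cut, and the endpoints must take this into account. Fix $D\ge0$. We call $(a,b)\in\mathcal B_\eta$ \emph{admissible} if
\begin{equation}\label{adm}
E_b=NT_b-n+\Av{\sum_i\frac1{s(x_i)}},\qquad E_a=NT_a-n+\Av{\sum_is(x_i)}
\end{equation}
satisfy $|E_b|\le D/\sqrt\delta$ and $|E_a|\le D$. When $\av k$ is bounded, a solution in $\mathcal B_\eta$ of the usual equations $NT_a=NT_b=n$ is admissible for a suitable $D$.

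\subsection{Result}

\begin{theorem}\label{main}
There are $\eta_0=\eta_0(q,L)>0$ and $M_0=M_0(q,L,D)$ with the following property. Assume (A1)--(A3), with $\eta\le\eta_0$ and $M\ge M_0$. Then $E_a=E_b=0$ has a solution in $\mathcal B_\eta$. For any admissible pair, used in all of $\tau_{n-1},\tau_n,\tau_{n+1}$,
\begin{align}
\gamma_n^2&=\gamma^2\,\frac{\tau_{n+1}\tau_{n-1}}{\tau_n^2}+O\Big(\frac\delta M\Big),\label{Tg}\\
\beta_n&=\frac{a+b}2+\Av{\sum_ir(x_i)}_{n+1}-\Av{\sum_ir(x_i)}_n+O\Big(\frac\delta M\Big),\label{Tb}\\
h_n&=2\pi\gamma^{2n+1}\ee^{-2S(\infty)}\,\frac{\tau_{n+1}}{\tau_n}\,\Big(1+O\Big(\frac{\sqrt\delta}M\Big)\Big).\label{Th}
\end{align}
In the norm of $L^2(Z',\mu)$,
\begin{equation}\label{Tp}
\psi_n=\sqrt{\frac{\tau_n}{\tau_{n+1}}}\;\hat\psi_n\,\Av{\prod_i\frac{\La_i(\La-\La_i)}{\La\La_i-1}}+O\Big(\frac{\delta^{1/4}}M\Big).
\end{equation}
After restriction of both kernels to $Z'$, in the trace norm on $L^2(Z',\mu)$,
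\begin{equation}\label{TK}
K_n=A_n(1+A_n)^{-1}+O(1/M).
\end{equation}
The implied constants depend only on $q,L,D$.
\end{theorem}

For $V=x^2/2$ and $n=N$, \eqref{Th} is Stirling's formula, so its error has the best possible order at fixed $\delta$. The proof occupies the rest of this section.

\subsection{The endpoints}

Put $t_i=s(x_i)$, and let $\rho$ be the image under $s$ of the measure $s'F^2d\mu/2\pi$ on $Z$. It is supported in an interval $[t_-,t_+]$ with $t_\pm\asymp\sqrt\delta$. Multiplication by $\operatorname{sgn}(x-a)F\sqrt{s'/2\pi}$ identifies $A_n$ with the operator $\mathsf A$ of kernel $1/(t+t')$ on $L^2(\rho)$. Thus Lemma \ref{gas} of the appendix applies to our gas.

Let $\kappa=\av{\sum_i\delta_{t_i}}$ be the mean density of the gas. By \eqref{WV} and (A3),
\[
\tr A_n=\int_Z\frac{\gamma\,\ee^{NV-W}}{2\pi r^2}\,d\mu\le C\ee^{C\eta^2M}.
\]
Lemma \ref{gas}(i) then bounds the mass of $\kappa$:
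\begin{equation}\label{mass}
\av k\le C\eta^2M\qquad\text{throughout }\mathcal B_\eta .
\end{equation}
So $E_a,E_b$ differ from $N(T_a-1),N(T_b-1)$ by $O(\eta^2M/\sqrt\delta)$. For small $\eta_0$ they have the signs given by Lemma \ref{var}(ii) on the sides of $\mathcal B_\eta$. They are continuous, and the Poincar\'e--Miranda theorem gives a common zero. From now on $(a,b)$ is any admissible pair.

\subsection{The exact solution in the well}

Let $\Pi(s)=\prod_i\frac{s-t_i}{s+t_i}$. For a bounded function $\chi$, put $u_\chi(s)=\av{\Pi(s)\prod_i\chi(t_i)}$. Then
\begin{equation}\label{uchi}
u_\chi(s)=\Av{\prod_i\chi(t_i)}-\int\frac{\chi(t)u_\chi(t)}{s+t}\,d\rho(t).
\end{equation}
Indeed, the partial fraction expansion is
\[
\Pi(s)=1-\sum_j\frac{2t_j}{s+t_j}\prod_{i\ne j}\frac{t_j+t_i}{t_j-t_i},
\]
and the factors of the weight involving $t_j$ are $\frac{d\rho(t_j)}{2t_j}\prod_{i\ne j}\big(\frac{t_j-t_i}{t_j+t_i}\big)^2$.

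With $\xi=\sum_it_i$, define
\[
f(s)=\av{\Pi(s)},\qquad g(s)=\av{(s+2\xi-2\av\xi)\,\Pi(s)}.
\]
Take $\chi=\ee^{2yt}$ in \eqref{uchi}, and its derivative at $y=0$. This gives
\begin{equation}\label{fg}
f(s)=1-\int\frac{f(t)\,d\rho(t)}{s+t},\qquad g(s)=s+\text{const}-\int\frac{g(t)\,d\rho(t)}{s+t}.
\end{equation}
Write $\hat s=s(x)/\sqrt\delta$, and set
\[
\Psi(x)=(2\hat s)^{-1/2}\mat{f(s)}{if(-s)}{g(s)/\sqrt\delta}{ig(-s)/\sqrt\delta}.
\]
On $(a,b)$ we have $s_-=-s_+$, so $\Psi_+=\Psi_-\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. The column $\Psi_1$ is analytic off $[a,b]$. By \eqref{fg}, so is $\Psi_2-\Psi_1\,\mathcal C[F^2\mu|_Z]$ near $Z$. Consequently $f(s)g(-s)-f(-s)g(s)$, which is odd, is entire. Its growth shows that it equals $-2s$, so $\det\Psi=-i$.

Let $u$ and $v$ be the functions $u_\chi$ for $\chi(t)=\frac{1+t}{1-t}$ and $\chi(t)=\frac{1-t}{1+t}$. Then
\[
u(1)=v(-1)=1,\qquad u(-1)=\tau_{n+1}/\tau_n,\qquad v(1)=\tau_{n-1}/\tau_n .
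\]
We claim that
\begin{equation}\label{norm}
\Psi(\infty)^{-1}\Psi(x)=\frac1{2\sqrt s}\mat{(1+s)u(s)}{i(1-s)u(-s)}{-i(1-s)v(s)}{(1+s)v(-s)}.
\end{equation}
By \eqref{uchi}, the right side has the same singularities as $\Psi$ along $Z$ and $(a,b)$. Both have at most fourth root singularities at $a,b$, and the right side equals $I$ at infinity. Liouville's theorem proves the claim.

\medskip
\noindent{\bf Bounds.} Define $\ln B(s)=\int\ln\big|\frac{s-t}{s+t}\big|\,d\kappa(t)$. Suppose that $s$ is at distance at least $c\sqrt\delta$ from $\pm s(Z)$. Apply Lemma \ref{gas}(ii) to multiples of $\ln|\frac{s-t}{s+t}|$, and to $t$. With the Cauchy--Schwarz inequality, we get
\begin{equation}\label{bound}
|f(\pm s)|\le CB(s)^{\pm1},\qquad |g(\pm s)|\le C(|s|+\sqrt\delta)\,B(s)^{\pm1}.
\end{equation}
These bounds hold however large the population is. For all $s>0$ we have $|\Pi(s)|\le1$, so that
\begin{equation}\label{boundreal}
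|f(s)|\le1,\qquad |g(s)|\le s+C\sqrt\delta .
\end{equation}
By \eqref{fg}, $\int f^2d\rho=\frac1{2\pi i}\oint f(s)f(-s)\,ds$ around $[t_-,t_+]$, and likewise for $g$. On a contour of length $O(\sqrt\delta)$, \eqref{bound} gives $\int(f^2+g^2/\delta)\,d\rho\le C\sqrt\delta$. Since $s'\asymp\delta^{-1/2}$ on $Z$, this means
\begin{equation}\label{L2}
\int_Z|\Psi_1|^2F^2\,d\mu\le C\delta .
\end{equation}

\subsection{Steepest descent on the old cut}

\noindent{\bf The phase.} We first absorb $E_a,E_b$ into two auxiliary charges. Let $t'=s(2+\delta)$ and $t''=s(-3)$. Then $t'\asymp\sqrt\delta$, $t'<1$ and $t''>2$. The equations
\[
\alpha'/t'+\alpha''/t''=-E_b,\qquad \alpha't'+\alpha''t''=-E_a
\]
therefore have a solution $\alpha',\alpha''=O(D)$. Put $\tilde\kappa=\kappa+\alpha'\delta_{t'}+\alpha''\delta_{t''}$, and
\[
\Phi=W-2\ln\tilde B,\qquad \ln\tilde B=\int\ln\Big(\pm\frac{t-s}{t+s}\Big)d\tilde\kappa(t).
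\]
We use the sign $+$ near $b$ and the sign $-$ near $a$, with principal logarithms. The quantities $|\tilde B|$, $\operatorname{Re}\Phi$ and $\Phi'$ do not depend on this choice. For $t=s(y)$, \eqref{sid} gives
\[
-2\frac d{dx}\ln\frac{t-s}{t+s}=\frac2{b-a}\Big(\frac1{ts}-ts\Big)+\frac{2r(x)}{(y-x)r(y)}.
\]
When this is added to \eqref{Wx}, the terms in $s^{\pm1}$ cancel by the choice of $\alpha',\alpha''$. Thus
\begin{equation}\label{phase}
\Phi'=\tilde Hr,\qquad \tilde H(x)=NH_{ab}(x)+2\int\frac{d\tilde\kappa(s(y))}{(y-x)r(y)} .
\end{equation}
Moreover $\operatorname{Re}\Phi=0$ on $[a,b]$, and $\ee^{-\Phi}=1$ at $a$ and $b$.

Let $\mathcal N$ be the union of the discs $|x-x_0|\le c_0\omega(x_0)$ with $x_0\in[a,b]$, where $c_0=c_0(q,L)$ is small. For $x\in\mathcal N$ and $y\in Z\cup\{-3\}$ we have $|x-y|\ge c\,\omega(x)$. By \eqref{sid}, this gives $|s(x)\pm s(y)|\ge c(|s(x)|+s(y))$. Hence \eqref{bound} holds on $\mathcal N$, and $|\tilde B|\asymp B$ there.

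By \eqref{mass}, the integral in \eqref{phase} is $O((\eta^2M+D)/\sqrt\delta\,\omega)$, hence $O((\eta^2+D/M)N\omega^q)$. Cauchy's estimate gives $|H'|\le C\omega^{q-1}$. We choose $c_0$, then $\eta_0$, then $M_0$, and use Lemma \ref{var}(i). On each of the discs forming $\mathcal N$ we obtain
\begin{equation}\label{Ht}
\Big|\frac{\tilde H(x)}{NH(x_0)}-1\Big|\le\frac1{100},\qquad H(x_0)\asymp\omega(x_0)^q .
\end{equation}

\medskip
\noindent{\bf The contours.} Let $\mathbb D_b$ and $\mathbb D_a$ be the discs about $b$ and $a$ of radii $c_0\delta/4$ and $c_0/4$. By \eqref{Ht}, $\zeta=(3\Phi/4)^{2/3}$ is a conformal coordinate on each, close to a linear one. We have $|\zeta|^{3/2}\asymp M$ on $\partial\mathbb D_b$, and $|\zeta|^{3/2}\asymp N$ on $\partial\mathbb D_a$.

Draw a lens around $[a,b]$. Inside the discs its lips follow $\arg\zeta=\pm2\pi/3$, and between the discs they are straight segments. The lens lies in $\mathcal N$, and the segments have height of order $\omega(x_0)$ above $x_0$. Above $(a,b)$ we have $\arg r\in[\pi/4,3\pi/4]$. Integrating \eqref{phase} vertically and using \eqref{Ht}, we find on the segments
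\begin{equation}\label{lens}
\operatorname{Re}\Phi\le-cN\omega^{q+3/2}=-cM(\omega/\delta)^{q+3/2}.
\end{equation}

Call \emph{tails} the part of $\mathbb R$ outside $[a,b]$, $Z$ and the two discs. There $d\ge c_*\omega$, with $c_*$ depending only on $c_0$. For small $\eta_0$, (A2) and \eqref{WV} give $W\ge\frac N{2L}\ln(1+c\,\omega^{q+3/2})$. So on the tails
\begin{equation}\label{tails}
\ee^{-W}\le C(N\omega^{q+3/2})^{-4}\le CM^{-4}(\delta/\omega)^6 .
\end{equation}

\medskip
\noindent{\bf The remainder.} Put $\Gamma=\gamma^{-n}\ee^{S(\infty)}$ and $\hat Y=\Gamma^{\sigma_3}YF^{-\sigma_3}$, so that $\hat Y\to I$ at infinity. Its jump on $(a,b)$ is
\[
\mat10{\ee^{W_-}}1\mat01{-1}0\mat10{\ee^{W_+}}1 .
\]
Move the outer factors to the lips in the usual way, and call the result $\check Y$.

We use the standard Airy parametrix \cite{DKMVZ}. It is a matrix $\mathcal A(\zeta)$ of determinant $1$, bounded at $0$, with the jumps
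\[
\mat1{\ee^{-\frac43\zeta^{3/2}}}01\ \text{on }\mathbb R_+,\quad
\mat10{\ee^{\frac43\zeta^{3/2}}}1\ \text{on }\arg\zeta=\pm\frac{2\pi}3,\quad
\mat01{-1}0\ \text{on }\mathbb R_- .
\]
It satisfies $\mathcal A_0^{-1}\mathcal A=I+O(\zeta^{-3/2})$, where $\mathcal A_0=2^{-1/2}\zeta^{-\sigma_3/4}\left(\begin{smallmatrix}1&i\\i&1\end{smallmatrix}\right)$. In $\mathbb D_b$ put
\[
P=\Psi\,\tilde B^{-\sigma_3}\mathcal A_0^{-1}\mathcal A\,\tilde B^{\sigma_3}.
\]
Since $\tilde B_+\tilde B_-=1$ on the cut, the factor $\Psi\tilde B^{-\sigma_3}\mathcal A_0^{-1}$ is analytic. So $P$ has the jumps of $\check Y$. Use the mirror construction in $\mathbb D_a$, set $P=\Psi$ outside the discs, and define
\[
R=\Psi(\infty)\,\check YP^{-1},\qquad R(\infty)=I,\qquad \det R=1 .
\]

Near a real point outside $[a,b]$ and the discs, both $\hat Y$ and $\Psi$ have the form of an analytic invertible matrix times $\left(\begin{smallmatrix}1&\mathcal C[F^2\sigma]\\0&1\end{smallmatrix}\right)$. Here $\sigma$ is a local piece of $\mu$ for $\hat Y$, and of $\mu|_Z$ for $\Psi$. The part $\mu|_Z$ cancels in $R$, however irregular it is. So $R$ is analytic across the interior of $Z$, with at most logarithmic singularities at its ends.

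Thus $R$ solves an $L^2$ Riemann--Hilbert problem $R_+=R_-(I+\Delta)$ on the contour $\Sigma$ made of the two circles, the two segments and the tails. On $\Sigma$ we have $c\le|\hat s|\le C\sqrt{\omega/\delta}$. On the circles and segments, \eqref{bound} says that $\hat s^{\sigma_3/2}\Psi B^{-\sigma_3}$ is bounded, and so is its inverse. On the tails $\Delta$ involves only $\ee^{-W}$ and the column $\Psi_1$, to which \eqref{boundreal} applies. Therefore $\Delta=\hat s^{-\sigma_3/2}\hat\Delta\,\hat s^{\sigma_3/2}$, where $\hat\Delta$ is $O(1/M)$ on $\partial\mathbb D_b$, $O(1/N)$ on $\partial\mathbb D_a$, $O(\ee^{\operatorname{Re}\Phi})$ on the segments and $O(\ee^{-W})$ on the tails. With \eqref{lens}, \eqref{tails} and $1/N\le\delta^{3/2}/M$, we get
\begin{equation}\label{Delta}
\begin{aligned}
&|\Delta|\le CM^{-1}(\delta/\omega)^3&&\text{on }\Sigma\setminus\partial\mathbb D_a,\\
&|\Delta|\le C\delta/M,\quad|\Delta_{12}|\le C\delta^2/M&&\text{on }\partial\mathbb D_a .
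\end{aligned}
\end{equation}

The contour lies in a bounded number of lines and circles, so its Cauchy projections have uniformly bounded $L^2$ norms. The Neumann series gives $\|R_--I\|_2\le C\|\Delta\|_2\le C\sqrt\delta/M$ and $R=I+\mathcal C[R_-\Delta\,dy]$. Hence $\|R_-\Delta\|_1\le C\delta/M$. Outside the lens and the discs we have proved
\begin{equation}\label{matrix}
Y=\Gamma^{-\sigma_3}\Psi(\infty)^{-1}R\,\Psi F^{\sigma_3},\qquad |R(x)-I|\le\frac{C\delta}{M\operatorname{dist}(x,\Sigma)} .
\end{equation}
This also describes the Hilbert transforms of the polynomials. As $x\to i\infty$,
\[
R=I+\frac{R^{(1)}}{x-b}+\frac{R^{(2)}}{(x-b)^2}+o(x^{-2}),\qquad R^{(j)}=-\frac1{2\pi i}\int_\Sigma R_-\Delta\,(y-b)^{j-1}dy .
\]
Split $R_-=I+(R_--I)$, and note that $\|(y-b)\Delta\|_2\le C\delta/M$. Then \eqref{Delta} yields
\begin{equation}\label{Rj}
R^{(1)},\,R^{(2)}=O(\delta/M),\qquad R^{(2)}_{12}=O(\delta^{3/2}/M).
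\end{equation}

\subsection{Norms, polynomials and kernel}

By \eqref{bound} and Jensen's inequality,
\begin{equation}\label{col}
|\Psi_2(\infty)|^2\le C\delta^{-1/2}B(1)^{-2}\le C\delta^{-1/2}\,\tau_{n+1}/\tau_n .
\end{equation}
The coefficient of $1/x$ in $\hat Y_{12}$ is $i\Gamma^2h_n/2\pi$. By \eqref{matrix} and \eqref{norm} it also equals $i\gamma\tau_{n+1}/\tau_n+O(|R^{(1)}||\Psi_2(\infty)|^2)$. This proves \eqref{Th}.

In a $c\delta$-neighbourhood of $Z'$ we have $R=I+O(1/M)$. So on $Z'$
\[
\Gamma\pi_n=\sqrt{2\pi\gamma}\,\hat\psi_n\,u(s)+O\big(M^{-1}|\Psi_2(\infty)|\,|F|\,|\Psi_1|\big).
\]
Divide by $(2\pi\gamma\tau_{n+1}/\tau_n)^{1/2}$, and use \eqref{col}, \eqref{L2}, \eqref{Th} and $\|\psi_n\|_{L^2(\mu)}=1$. This proves \eqref{Tp}.

By \eqref{CD} and \eqref{matrix},
\begin{equation}\label{Kn}
K_n(x,y)=-\frac{F(x)F(y)}{2\pi(x-y)}\,\big[R(y)^{-1}R(x)\Psi_1(x),\Psi_1(y)\big].
\end{equation}
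We first evaluate this with $R=I$, by the resolvent computation of \cite{IIKS}. On $L^2(\rho)$, let $\mathsf t$ be multiplication by $t$, let $\mathsf R=(1+\mathsf A)^{-1}$, and let $a_s(t)=1/(s+t)$. The kernel of $\mathsf A\mathsf R$ is $\frac1{s+t}-(a_s,\mathsf Ra_t)$. By \eqref{fg}, $f(s)=1-(a_s,\mathsf R1)$, and $g(s)=s-(a_s,\mathsf R\,\mathsf t1)$ up to a multiple of $f$. The identities
\[
s^2a_s=\mathsf t^2a_s+(s-\mathsf t)1,\qquad \mathsf t^2\mathsf A-\mathsf A\mathsf t^2=\mathsf t1\otimes1-1\otimes\mathsf t1
\]
then show that this kernel is $(g(s)f(t)-f(s)g(t))/(s^2-t^2)$. In view of \eqref{sid}, \eqref{Kn} with $R=I$ is the kernel of $A_n(1+A_n)^{-1}$.

The remaining term of \eqref{Kn} contains the matrix $(R(y)^{-1}R(x)-I)/(x-y)$. It is analytic in both variables and $O(1/M\delta)$ in a $c\delta$-neighbourhood of $Z'$, whose boundary has length $O(\delta)$. Cauchy's formula in both variables writes this term as an integral of rank one operators. Its trace norm is thus at most $C(M\delta)^{-1}\int_Z|\Psi_1|^2F^2d\mu\le C/M$. This proves \eqref{TK}.

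\subsection{Computation of $\gamma_n$ and $\beta_n$}

For small $\delta$, a direct use of \eqref{Rj} would lose a factor $\sqrt\delta$. We avoid this by using an invariant. For two vector series $\mathbf a_\pm$ in $w=1/x$, with a dot for $d/dw$, put
\[
\Omega(w)=-\frac{[\mathbf a_+(0),\dot{\mathbf a}_+(0)]\,[\mathbf a_-(w),\dot{\mathbf a}_-(w)]}{[\mathbf a_+(0),\mathbf a_-(w)]^2}\pmod{w^2}.
\]
It depends only on $\mathbf a_\pm$ modulo $w^3$. It is unchanged if both vectors are multiplied by one constant invertible matrix, or if each is multiplied by an invertible scalar series.

For the columns of $Yx^{-n\sigma_3}$, \eqref{ratios} gives $\Omega=\gamma_n^2(1+2\beta_nw)$. For the columns of \eqref{norm}, we use
\[
\La^{-1}=\gamma w\Big(1+\frac{a+b}2w+\dots\Big),\qquad \frac{s+t_i}{s-t_i}=\La_i\big(1+r(x_i)w+\dots\big).
\]
We find $\Omega^0=\hat\gamma^2(1+2\hat\beta w)$, where $\hat\gamma^2$ and $\hat\beta$ are the main terms of \eqref{Tg} and \eqref{Tb}.

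In a fixed disc about $s=1$, let $B_*$ be the analytic function with $|B_*|=B$ and $B_*(1)>0$. Put $s_\pm=\pm s$. In that disc,
\begin{equation}\label{a0}
\mathbf a^0_\pm:=B_*^{\mp1}\binom{f(s_\pm)}{g(s_\pm)}=\binom1{s_\pm}+O(\sqrt\delta).
\end{equation}
If $\delta$ is bounded below, this is just \eqref{bound}. If $\delta$ is small, the function $\ln\frac{s-t}{s+t}$ of $t$ is $O(\sqrt\delta)$ and has a bounded derivative. Lemma \ref{gas}(ii), applied to its real and imaginary parts and to $t$, then gives \eqref{a0}.

By invariance, $\Omega^0$ can be computed from $\mathbf a^0_\pm$, and $\Omega$ from $\mathbf a_\pm=R^\sharp\mathbf a^0_\pm$. Here $R^\sharp=\operatorname{diag}(1,\sqrt\delta)\,R\,\operatorname{diag}(1,1/\sqrt\delta)$. Below, $O$ refers to the coefficients of $1,w,w^2$. We have $(b-a)/(x-b)=s^{-2}-1$. So \eqref{Rj} and \eqref{a0} give, for a constant $\alpha=O(\sqrt\delta/M)$,
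\begin{align*}
\mathbf a_\pm&=\mathbf a^0_\pm+\alpha\binom{1/s_\pm-s_\pm}0+O(\delta/M)\\
&=\Big(1+\frac\alpha{s_\pm}\Big)(I-\alpha\sigma_1)\,\mathbf a^0_\pm+O(\delta/M).
\end{align*}
The first two factors do not change the invariant. All coefficients are bounded, and $[\mathbf a^0_+(0),\mathbf a^0_-(0)]=-2$. Hence $\Omega^0=O(1)$ and $\Omega=\Omega^0+O(\delta/M)$. Finally $\hat\gamma\ge\gamma$, by the Cauchy--Schwarz inequality in \eqref{tau}. This proves \eqref{Tg} and \eqref{Tb}, and completes the proof of Theorem \ref{main}.\qed

\section{Asymptotic regimes}\label{sec6}

Put $X=\sum_i\ln|\La_i|$ and $U=\sum_ir(x_i)$. Differentiating \eqref{tau} in $m$ gives
\begin{equation}\label{cov}
\begin{aligned}
\ln\frac{\tau_{n+1}\tau_{n-1}}{\tau_n^2}&=4\int_{n-1}^{n+1}(1-|m-n|)\Var_mX\,dm,\\
\av U_{n+1}-\av U_n&=2\int_n^{n+1}\Cov_m(U,X)\,dm .
\end{aligned}
\end{equation}
By Lemma \ref{gas}(ii), the centred variables $X/\sqrt\delta$ and $U/\sqrt\delta$ have bounded moments of every order. So the well changes $\gamma_n$ and $\beta_n$ by $O(\delta)$, and the errors in \eqref{Tg} and \eqref{Tb} are smaller than this by a factor $1/M$.

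\subsection{Narrow wells}

A narrow well gives the profile of one Toda soliton, whatever its shape and population.

\begin{corollary}\label{narrow}
In the setting of Theorem \ref{main}, let $J=[e-\theta\delta,e+\theta\delta]\subset Z$ with $e>2$, and suppose that $\int_{Z\setminus J}A_n(x,x)\,d\mu\le\theta^2$. Let $\phi=\ln\La(e)$. Let $\lambda$ be an eigenvalue of $A_n$ on $L^2(J,\mu)$ minimizing $|\ln\lambda|$, with $\lambda=0$ if $\mu(J)=0$. Then, with errors $O(\delta\theta+\delta/M)$,
\[
\gamma_n^2=\gamma^2\Big(1+\frac{4\lambda\sinh^2\phi}{(1+\lambda)^2}\Big),\qquad
\beta_n=\frac{a+b}2+2\gamma\sinh\phi\Big(\frac{\lambda\ee^{2\phi}}{1+\lambda\ee^{2\phi}}-\frac\lambda{1+\lambda}\Big).
\]
\end{corollary}

\begin{proof}
We may assume that $\theta$ is small. For $|m-n|\le1$, the gas has a particle outside $J$ with probability $O(\theta^2)$, because its correlation kernel is bounded by $A_m$ as an operator. On the complementary event it is the gas on $J$. By the fourth moment bounds, passing to that gas changes the covariances in \eqref{cov} by $O(\delta\theta)$.

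On $J$, Lemma \ref{gas}(ii) shows that $X-k\phi$ and $U-2\gamma k\sinh\phi$ have variance $O(\delta\theta^2)$. By the min-max principle, passing from $n$ to $m$ multiplies each eigenvalue by $\ee^{2(m-n)\phi}(1+O(\theta))$. Lemma \ref{gas}(i) then gives
\[
\Var_mk=\frac{\lambda\ee^{2(m-n)\phi}}{(1+\lambda\ee^{2(m-n)\phi})^2}+O(\theta).
\]
Insert these estimates in \eqref{cov} and integrate.
\end{proof}

\subsection{A well of order $2\nu$}

Assume (A1) and (A2), with $d\mu=\ee^{-NV}dx$ everywhere. Let $e=2\cosh\phi\in Z'$ with $\phi>0$. Suppose that $\Ve\ge cQ(x-e)^{2\nu}$ on $Z$, and that for $|x-e|\le\delta$
\[
\Ve(x)=\frac Q{2\nu}(x-e)^{2\nu}\Big(1+Q_1\frac{x-e}\delta+O\Big(\frac{(x-e)^2}{\delta^2}\Big)\Big),
\]
where $Q\delta^{2\nu}\asymp\delta^{q+3/2}$ and $Q_1=O(1)$. The examples of section \ref{examples} satisfy this; for \eqref{family} it holds uniformly in $e\in(2,3]$. Put
\[
\ell=(NQ)^{-1/2\nu},\qquad \varepsilon=\frac\ell{4\sinh^2\phi}\asymp M^{-1/2\nu},
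\]
\[
\zeta_k=\frac1{k!}\int_{\mathbb R^k}\prod_{i<j}(y_i-y_j)^2\prod_i\ee^{-y_i^{2\nu}/2\nu}dy_i,\qquad
\Theta(z)=\sum_{k=0}^{k_0}\frac{\zeta_k\,\varepsilon^{k^2}}{(2\pi)^k}\,\ee^{2kz}.
\]

\begin{corollary}\label{log}
Fix $u_0>0$ and an integer $k_0\ge u_0+\nu$. For large $M$, uniformly in $\delta$ and in $|p|\phi\le\frac{u_0}{2\nu}\ln M$, we have, with errors $O(\delta M^{-1/\nu}\ln^2M)$,
\[
\gamma_{N+p}^2=\frac{\Theta(p\phi+\phi)\,\Theta(p\phi-\phi)}{\Theta(p\phi)^2},\qquad
\beta_{N+p}=\sinh\phi\Big(\frac{\Theta'}\Theta(p\phi+\phi)-\frac{\Theta'}\Theta(p\phi)\Big).
\]
\end{corollary}

At fixed $e$ these are the formulas of \cite{Ey}. The new point is their uniformity as $e\to2$. For \eqref{family} they hold whenever $e-2\gg N^{-2/(4\nu+3)}$. When $\nu=1$, this threshold is the Painlev\'e scale $N^{-2/7}$ of \cite{CV}.

\begin{proof}
Lemma \ref{var}(ii) and the Poincar\'e--Miranda theorem give a solution of $NT_a=NT_b=n$ in $\mathcal B_\eta$, with $\eta=CM^{-1}\ln M$. For this pair, $\gamma-1$ and $a+b$ are $O(\delta M^{-1}\ln M)$.

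Let $|m-n|\le1$. Insert in \eqref{tau} the factor $\ee^{(zX+z'U)/\sqrt\delta}$, with complex $|z|,|z'|\le1$, and consider a term with $k\le k_0+1$. By Lemma \ref{var}(iii), replacing $(a,b)$ by $(-2,2)$ multiplies its integrand by $1+O(M^{-1}\ln^2M)$.

Substitute $x_i=e+\ell y_i$. On $Z$ we have $|\ln|\La_0|-\phi|\le C|x-e|/\sqrt\delta$. So the factor $|\La_0(x_i)|^{2p}\ee^{-N\Ve(x_i)}$ is at most $\ee^{2p\phi}\exp(C\varepsilon|y_i|\ln M-cy_i^{2\nu})$, and the range $\max|y_i|>\ln M$ is negligible. In the remaining range we use Taylor's formula. The first correction is $\varepsilon$ times an odd polynomial in the $y_i$ with coefficients $O(\ln M)$, and it integrates to zero. Hence the term equals
\[
\frac{\zeta_k\,\varepsilon^{k^2}}{(2\pi)^k}\,\ee^{2k(m-N)\phi}\,\ee^{k(z\phi+2z'\sinh\phi)/\sqrt\delta}\,\big(1+O(\varepsilon^2\ln^2M)\big).
\]

At $z=z'=0$, the terms of \eqref{tau} are the elementary symmetric functions of the eigenvalues of a positive operator, so they are log-concave in $k$. The ratio of term $k_0+1$ to term $k_0$ is $O(1/M)$, and so are all later ratios. The inserted factor is at most $C^k$. Thus the terms with $k>k_0$ contribute $O(\tau_m/M)$.

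In particular $\av k$ is bounded, so $(a,b)$ is admissible and Theorem \ref{main} applies with $\eta=\eta_0$. Cauchy's estimates in $z,z'$ now give the covariances in \eqref{cov} up to $O(\delta\varepsilon^2\ln^2M)$. They are those of $k\phi$ and $2k\sinh\phi$, when $k$ is weighted by the terms of $\Theta((m-N)\phi)$. Integration in $m$ ends the proof.
\end{proof}

Beyond the logarithmic range, take $\eta^2=(|p|\sqrt\delta+\ln M)/M$, and suppose that this is small. By \eqref{WV}, the integral of $A_n(x,x)$ over $Z\setminus J$ is at most $C\exp(C\eta^2M-c\theta^{2\nu}M)$. So Corollary \ref{narrow} applies with $\theta=C'\eta^{1/\nu}$, for a large constant $C'$. The soliton profile therefore persists for all $|p|=o(N\delta^{q+1})$.

\subsection{Flat wells}

Fix $\delta$ and $V$ satisfying (A1) and (A2), and let $d\mu=\ee^{-NV}dx$. Suppose that $\Ve\ge0$ on $Z$, and that its zero set $\mathcal E$ in $Z$ has positive Lebesgue measure. For fixed $p$ and $(a,b)=(-2,2)$, the trace of $A_n$ is bounded, so this pair is admissible. Dominated convergence in \eqref{tau} gives
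\[
\lim_{N\to\infty}\gamma_{N+p}^2=\frac{\tau^{\mathcal E}_{p+1}\tau^{\mathcal E}_{p-1}}{(\tau^{\mathcal E}_p)^2},
\]
where
\[
\tau^{\mathcal E}_p=\sum_{k\ge0}\frac1{k!}\int_{\mathcal E^k}\prod_{i<j}\Big(\frac{\La_i-\La_j}{\La_i\La_j-1}\Big)^2\prod_i\frac{|\La_i|^{2p}\,dx_i}{2\pi(x_i^2-4)} .
\]
By \eqref{cov}, the limit exceeds $1$ for every $p$. The transition takes place at bounded $n-N$, with no logarithmic scale, and its profile depends on the whole set $\mathcal E$.

\section{Conclusion}

Under (A1)--(A3), the birth of a cut is described by the gas \eqref{tau} and the endpoint equations \eqref{adm}, with an error governed by $M$ alone. The saw teeth of \cite{Ey} come from evaluating this gas in a narrow well.

We have treated one old cut and $\beta=2$, with all wells at distances comparable to $\delta$. Bounded $M$ is not covered. For large populations, the phase $\lambda$ of the soliton is given as an eigenvalue, and we have not evaluated it in closed form.

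\appendix
\section{The Cauchy gas}

Let $\rho$ be a finite positive measure on $[t_-,t_+]\subset(0,\infty)$, and put $\vartheta=\frac{t_+-t_-}{t_++t_-}$. The operator $\mathsf A$ with kernel $1/(t+t')=\int_0^\infty\ee^{-y(t+t')}dy$ is positive, injective and of trace class on $L^2(\rho)$. Let $\lambda_1\ge\lambda_2\ge\dots$ be its eigenvalues, and let $j_0$ minimize $|\ln\lambda_j|$.

The gas has the weights $\frac1{k!}\det\big(\frac1{t_i+t_j}\big)\prod_id\rho(t_i)$. Put $\mathsf K=\mathsf A(1+\mathsf A)^{-1}$. Differentiating $\ln\det(1+\ee^{y\chi}\mathsf A)$ at $y=0$ shows that $\sum_i\chi(t_i)$ has mean $\tr\chi\mathsf K$ and variance
\begin{equation}\label{varf}
\tr\big(\chi^2\mathsf K(1-\mathsf K)\big)+\tfrac12\|\chi\mathsf K-\mathsf K\chi\|_{\rm HS}^2 .
\end{equation}

\begin{lemma}\label{gas}
The following hold with $C$ depending only on an upper bound for $t_+/t_-$.
\begin{itemize}
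\item[(i)] $\av k\le C(1+\ln^+\tr\mathsf A)$. Also $\Var k=\sum_j\varpi_j$ with $\varpi_j=\lambda_j/(1+\lambda_j)^2$, and $\sum_{j\ne j_0}\varpi_j\le C\vartheta$.
\item[(ii)] Let $\chi$ be real and Lipschitz on the support of $\rho$, and let $G=\sum_i\chi(t_i)$. Then $\Var G$ and $\ln\av{\ee^{G-\av G}}$ are both at most $C(\|\chi\|_\infty+\vartheta t_+\operatorname{Lip}\chi)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
We first use a displacement argument, of the kind found in \cite{BT}. Let $\mathsf b$ be multiplication by $\frac{t-t_-}{t+t_-}$, so that $\|\mathsf b\|\le\vartheta$. The kernel of $\mathsf A-\mathsf b\mathsf A\mathsf b$ is $\frac{2t_-}{(t+t_-)(t'+t_-)}$, which has rank one. Hence $\lambda_{j+1}\le\vartheta^2\lambda_j$. This bounds $\av k=\sum_j\lambda_j/(1+\lambda_j)$ as claimed.

Since $\varpi_j\le\min(\lambda_j,1/\lambda_j)$, it also gives $\varpi_j\le\vartheta^{|j-j_0|}$ and $\varpi_j\varpi_{j_0}\le\vartheta^{2|j-j_0|}$. This proves (i), together with
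\[
\sum_j\varpi_j\le C,\qquad \sum_{i\ne j}\varpi_i\varpi_j\le C\vartheta^2 .
\]

The first term of \eqref{varf} is thus at most $C\|\chi\|_\infty^2$. Comparing kernels, the second is at most $(\operatorname{Lip}\chi)^2\|\mathsf t\mathsf K-\mathsf K\mathsf t\|_{\rm HS}^2$, where $\mathsf t$ is multiplication by $t$. Now $\mathsf t\mathsf A+\mathsf A\mathsf t=1\otimes1$. In a real eigenbasis of $\mathsf A$ this reads $(\lambda_i+\lambda_j)\mathsf t_{ij}=w_iw_j$, where the $w_j$ are the coordinates of the function $1$. Therefore
\[
\mathsf t_{ij}^2=\frac{4\lambda_i\lambda_j\,\mathsf t_{ii}\mathsf t_{jj}}{(\lambda_i+\lambda_j)^2}\le\frac{4t_+^2\lambda_i\lambda_j}{(\lambda_i+\lambda_j)^2},
\]
and so
\[
\|\mathsf t\mathsf K-\mathsf K\mathsf t\|_{\rm HS}^2=\sum_{i\ne j}\frac{\mathsf t_{ij}^2(\lambda_i-\lambda_j)^2}{(1+\lambda_i)^2(1+\lambda_j)^2}\le4t_+^2\sum_{i\ne j}\varpi_i\varpi_j\le C\vartheta^2t_+^2 .
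\]
This is the variance bound. It does not depend on $\rho$, so it holds for each measure $\ee^{y\chi}\rho$, with variance denoted by $\Var_y$. The identity $\ln\av{\ee^{G-\av G}}=\int_0^1(1-y)\Var_yG\,dy$ finishes the proof.
\end{proof}

\end{document}
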